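\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}

\title{Linear Representer Theorems with the $\ell^1$ Norm\\ for a Prescribed Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many arbitrarily placed samples the kernel $\exp(-\rho(x,y)^\gamma)$ on a metric space can accommodate before the linear representer theorem for $\ell^1$ regularization fails. The answer has three parts: (1) for $\gamma\le1/3$, every metric space accommodates $\lfloor \frac32+\frac1{2(2^\gamma-1)}\rfloor$ samples, and this number cannot be increased; (2) the Euclidean plane accommodates $(8+o(1))\gamma^{-1}\log(1/\gamma)$ samples as $\gamma\to0$, and no more; and (3) in every other normed space of dimension at least two, the number has order $1/\gamma$. We also find the exact range of exponents that turn every metric on a given number of points, at least five, into an effective resistance metric.
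\end{abstract}

\section{Introduction}

Penalizing the $\ell^1$ norm of the coefficients is a standard way of obtaining a sparse kernel expansion from data. Song, Zhang and Hickernell \cite{SZH} supplied a function space for this method. Let $K$ be a kernel on a set $X$ such that (A1) its kernel matrices are nonsingular, (A2) it is bounded, and (A3) no nontrivial combination of the functions $K(t,\cdot)$ with summable coefficients vanishes. Then
$$
\mathcal B:=\Bigl\{\sum_{t\in X}c_tK(t,\cdot):c\in\ell^1(X)\Bigr\},
$$
normed by $\|c\|_1$, is a reproducing kernel Banach space. For a finite set $V\subseteq X$ of sampling points, write $K[V]:=[K(y,z):z,y\in V]$ and $K_V(x):=(K(x,z):z\in V)^T$. The \emph{linear representer theorem} at $V$ asserts that regularized learning schemes in $\mathcal B$ with data on $V$ have a minimizer in the span of $K(z,\cdot)$, $z\in V$. By \cite[Sections 4 and 6]{SZH}, it holds exactly when
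\begin{equation}\label{A4}
\|K[V]^{-1}K_V(x)\|_1\le1\quad\text{for all }x\in X.
\end{equation}
The kernel is called admissible if, in addition, (A4) this inequality holds for every finite $V$.

The known examples are scarce. The Brownian bridge kernel and $e^{-|x-y|}$ were treated in \cite{SZH}, and a further family appears in \cite{CZZ}. The strict form of \eqref{A4} off $V$ is the exact recovery condition of Tropp \cite{Tropp}. Elvira, Gribonval, Soussen and Herzet \cite{EGSH} established it on the line for a class of kernels containing $\exp(-|x-y|^\gamma)$, $0<\gamma\le1$. Their multivariate results put conditions on the position of the points. So do the bounds of \cite{DS,HNW}, in which the constant $1$ is replaced by a larger one. Lin, Song and Zhang \cite{LSZ} showed that (A4) fails for the Gaussian kernel and for $\exp(-\|x-y\|_1)$ in dimension at least two. Analogues of \eqref{A4} for $\ell^p$ coefficients are studied in \cite{WSZ}.

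A learning problem comes with a sample size, and it needs \eqref{A4} only for sets of that size. This suggests measuring a kernel by the number of samples it can accommodate.

\begin{defn}
A kernel $K$ on $X$ is \emph{$n$-admissible} if $K[V]$ is nonsingular and \eqref{A4} holds for all $V\subseteq X$ with $|V|\le n$. For a metric space $(X,\rho)$ and $0<\gamma\le1$, we denote by $N(X,\gamma)$ the supremum of those $n$ for which
$$
K_\gamma(x,y):=\exp(-\rho(x,y)^\gamma)
$$
is $n$-admissible.
\end{defn}

The choice of this family comes from a remark at the end of \cite[Section 6]{SZH}. It reports experiments on $\R^d$ with the $\ell^1$ and $\ell^2$ norms in which \eqref{A4} appeared to hold when $\gamma$ was small and the points were not too many. We know of no proof of this observation for $d\ge2$, nor of an estimate of $N(X,\gamma)$ for small $\gamma$. One difficulty is that a single $\gamma$ has to serve all configurations, including those clustered at many scales. Our main result is the following.

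\begin{thm}\label{main}
\begin{enumerate}
\item[(1)] If $0<\gamma\le1/3$, then every metric space $X$ satisfies
$$
N(X,\gamma)\ge\Bigl\lfloor\frac32+\frac1{2(2^\gamma-1)}\Bigr\rfloor,
$$
with equality for $X=\ell^\infty(\N)$.
\item[(2)] If $X$ is the Euclidean plane, then
$$
N(X,\gamma)=(8+o(1))\,\frac1\gamma\log\frac1\gamma\quad\text{as }\gamma\to0.
$$
\item[(3)] If $X$ is a real normed space of dimension at least two that is not isometric to the Euclidean plane, then there is a constant $C_X$ such that $N(X,\gamma)\le C_X/\gamma$ for all small $\gamma$.
\end{enumerate}
\end{thm}

Logarithms are natural throughout. On $\R^d$ with the $\ell^1$ or $\ell^2$ norm, $K_\gamma$ is a mixture of the kernels $\exp(-t\|x-y\|)$, $t>0$. Its Fourier transform is therefore positive, and (A1)--(A3) hold; see \cite[Section 3]{SZH}. Part (1) thus gives, for every $n$ and $d$, a space $\mathcal B$ of continuous functions on $\R^d$ in which the exact representer theorem holds for all samples of size $n$. No separation is needed, and the exponent does not depend on $d$. For instance, $\gamma=0.01$ accommodates $73$ samples in every metric space. Parts (2) and (3) show that, among normed spaces of dimension at least two, the order $1/\gamma$ is exceeded in the Euclidean plane and nowhere else.

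The paper proceeds as follows. Section 2 reduces $n$-admissibility to inequalities between distances. Sections 3, 4 and 5 prove the three parts of Theorem \ref{main} in turn. The application to resistance metrics is at the end of Section 3.

\section{A General Criterion}

We write $D:=\rho^\gamma$, $K:=e^{-D}$ and $c(V,x):=K[V]^{-1}K_V(x)$. Our route to \eqref{A4} passes through the maximum and domination principles of potential theory. Their relation to diagonally dominant inverses is classical; see \cite{DMS}. We shall obtain both principles from one condition on cross ratios.

Adjoin a symbol $\infty$ to $X$, and put $\rho(\infty,\infty):=0$ and $\rho(z,\infty)=\rho(\infty,z):=1$ for $z\in X$. The triangle inequality will be used only within $X$.

\begin{defn}
We say that $X$ satisfies $(C_n)$ if the following holds. Let $x\in X$ and $w\in X\cup\{\infty\}$ be distinct, and let $V\subseteq(X\cup\{\infty\})\setminus\{x,w\}$ satisfy $1\le|V|\le n$ and $\infty\in V\cup\{w\}$. Then there is a probability vector $\pi$ on $V$ such that
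\begin{equation}\label{cross}
\sum_{z\in V}\pi_z[z,y]^\gamma\le1\ \text{ for all }y\in V,\qquad\text{where }\ [z,y]:=\frac{\rho(x,w)\rho(z,y)}{\rho(x,y)\rho(z,w)}.
\end{equation}
\end{defn}

\begin{lem}\label{principles}
Assume $(C_n)$. Let $V\subseteq X$ be finite and $U:=\sum_{y\in V}\mu_yK(\cdot,y)$ with all $\mu_y\ge0$.
\begin{enumerate}
\item[(a)] If $1\le|V|\le n$, then $U\le\max_VU$ on $X$.
\item[(b)] If $|V|\le n-1$, $\sum_y\mu_y\le1$, $w\in X\setminus V$ and $U=K(\cdot,w)$ on $V$, then $U(x)\le K(x,w)$ for all $x\in X\setminus(V\cup\{w\})$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $x\notin V$. With $w=\infty$, condition \eqref{cross} reads $\sum_z\pi_zD(z,y)\le D(x,y)$. By convexity of the exponential, $K(x,y)\le\sum_z\pi_zK(z,y)$ for $y\in V$. Hence $U(x)\le\sum_z\pi_zU(z)$.

(b) Apply $(C_n)$ to $V\cup\{\infty\}$ and set $q_z:=\pi_zD(x,w)/D(z,w)$ for $z\in V$. Taking $y=\infty$ in \eqref{cross} gives $\sum_zq_z\le1$. For $y\in V$ we have
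$$
\sum_{z\in V}q_zD(z,y)+\pi_\infty D(x,w)\le D(x,y),\qquad
\sum_{z\in V}q_zD(z,w)+\pi_\infty D(x,w)=D(x,w).
$$
Thus $D(x,w)-D(x,y)\le\sum_zq_z(D(z,w)-D(z,y))$, and convexity yields
$$
\frac{K(x,y)}{K(x,w)}\le\sum_{z\in V}q_z\frac{K(z,y)}{K(z,w)}+1-\sum_{z\in V}q_z.
$$
Multiplying by $\mu_y$ and summing over $y$, we get $U(x)/K(x,w)\le1$.
\end{proof}

\begin{prop}\label{sufficient}
Assume $(C_n)$. Then $K[V]$ is positive definite whenever $|V|\le n+1$. If $|V|\le n$ and $x\in X$, then the entries of $c(V,x)$ are nonnegative and have sum at most $1$. In particular, $K$ is $n$-admissible.
\end{prop}

\begin{proof}
We use induction on $|V|$, starting from the empty set. Let $1\le|V|\le n+1$, take any $w\in V$, and put $W:=V\setminus\{w\}$ and $\mu:=c(W,w)$. By induction, $K[W]$ is positive definite, $\mu\ge0$ and $\sum_z\mu_z\le1$. Since $K(z,w)<1$ for $z\ne w$, the Schur complement $\sigma:=1-\sum_{z\in W}\mu_zK(z,w)$ is positive. So $K[V]$ is positive definite, and block inversion gives
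\begin{equation}\label{block}
(K[V]^{-1}b)_w=\frac1\sigma\Bigl(b_w-\sum_{z\in W}\mu_zb_z\Bigr),\qquad b\in\R^V.
\end{equation}

Now let $|V|\le n$ and $x\notin V$; the case $x\in V$ is trivial. Formula \eqref{block} with $b=K_V(x)$ and Lemma \ref{principles}(b), applied to $W$, show that $c_w(V,x)\ge0$. The same formula with $b=\mathbf 1$ shows that $p:=K[V]^{-1}\mathbf 1$ has $p_w\ge0$. As $w$ was arbitrary, both vectors are nonnegative. The function $\sum_yp_yK(\cdot,y)$ equals $1$ on $V$, so Lemma \ref{principles}(a) gives $\mathbf 1^Tc(V,x)=p^TK_V(x)\le1$.
\end{proof}

We turn to necessary conditions. In a normed space, one is obtained by shrinking a configuration to a point.

\begin{lem}\label{necessary}
Let $X$ be a normed space on which $K$ is $n$-admissible. If $x\in X$, $V\subseteq X$ and $1\le|V|\le n$, then there are a probability vector $q$ on $V$ and $\lambda\ge0$ with
\begin{equation}\label{sweep}
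\sum_{z\in V}q_zD(z,y)+\lambda=D(x,y)\quad\text{for all }y\in V.
\end{equation}
\end{lem}

\begin{proof}
Dilating $V$ and $x$ by $\tau^{1/\gamma}$, we get vectors $c(\tau)$ with $\|c(\tau)\|_1\le1$ and $\sum_zc_z(\tau)e^{-\tau D(z,y)}=e^{-\tau D(x,y)}$ for $y\in V$. As $\tau\to0$,
$$
\sum_zc_z(\tau)D(z,y)+\frac{1-\sum_zc_z(\tau)}\tau=D(x,y)+O(\tau).
$$
The fraction is nonnegative, and this identity shows that it is bounded. Along a subsequence it tends to some $\lambda\ge0$, and $c(\tau)$ tends to some $q$. Then $\sum_zq_z=1$ and $\|q\|_1\le1$, so $q\ge0$.
\end{proof}

This links the representer theorem to the Fermat--Weber location problem with a concave cost.

\begin{defn}
A normed space $X$ satisfies $(W_n)$ if every function $\Phi=\sum_{y\in V}p_y\|\cdot-y\|^\gamma$ with $1\le|V|\le n$ and $p_y\ge0$ attains its infimum over $X$ at a point of $V$.
\end{defn}

\begin{thm}\label{weber}
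If $K$ is $n$-admissible on a normed space $X$, then $X$ satisfies $(W_n)$. The converse is true for inner product spaces.
\end{thm}

\begin{proof}
Equation \eqref{sweep} gives $\sum_zq_z\Phi(z)\le\Phi(x)$, which proves the first statement.

For the converse, we verify $(C_n)$. By $(W_n)$,
$$
\min_{z\in V}\sum_{y\in V}p_y\bigl(D(z,y)-D(x,y)\bigr)\le0
$$
for every probability vector $p$ on $V$. The minimax theorem now gives \eqref{cross} for $w=\infty$. For $w\in X$ we use the inversion $z^*:=(z-w)/\|z-w\|^2$, $\infty^*:=0$, as in the Kelvin transform. It satisfies $\|z^*-y^*\|=\rho(z,y)/(\rho(z,w)\rho(y,w))$, also when $z$ or $y$ is $\infty$. Hence $[z,y]=\|z^*-y^*\|/\|x^*-y^*\|$, and the case already proved applies to $x^*$ and $V^*$.
\end{proof}

It is convenient to move the point competing with $V$ to the origin and to put $a_y:=p_y\|y\|^\gamma$. Then $\Phi(z)-\Phi(0)$ becomes
\begin{equation}\label{F}
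F(z):=\sum_{y\in V}a_y\Bigl(\frac{\|z-y\|^\gamma}{\|y\|^\gamma}-1\Bigr),\qquad 0\notin V,\quad a_y\ge0.
\end{equation}
By Theorem \ref{weber}, for nonempty $V$,
\begin{equation}\label{test}
F>0\text{ on }V\quad\text{implies}\quad N(X,\gamma)<|V|.
\end{equation}
We close the section with an explicit bound that follows from the converse direction.

\begin{cor}
Every inner product space $X$ satisfies $N(X,\gamma)\ge\lfloor2/\gamma\rfloor-1$.
\end{cor}

\begin{proof}
Let $(n+1)\gamma\le2$, and let $\Phi$ be as in $(W_n)$, with positive weights. It attains its infimum, as we see by projecting onto the span of $V$. Suppose that a minimum point lies outside $V$. Move it to $0$ and normalize $\sum_ya_y=1$. From $\nabla F(0)=0$ we get $\sum_ya_yy/\|y\|^2=0$. If $z\in V$ maximizes $a_z/\|z\|^2$, it follows that
$$
\sum_{y\ne z}a_y\frac{\|z-y\|^2}{\|y\|^2}=1+\|z\|^2\sum_y\frac{a_y}{\|y\|^2}\le1+na_z.
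$$
By H\"older's inequality and the inequality of means,
$$
1+F(z)\le(1-a_z)^{1-\gamma/2}(1+na_z)^{\gamma/2}\le1+a_z\bigl((n+1)\gamma/2-1\bigr)\le1.
$$
So $z$ is a minimum point as well, and $(W_n)$ holds.
\end{proof}

\section{Admissibility on Metric Spaces}

To verify $(C_n)$ with the best constant we need two elementary facts. The first, which can be found in \cite{FLS}, says that the square root of a metric satisfies Ptolemy's inequality. We include the short proof.

\begin{lem}\label{ptolemy}
For all $x,w,z,y\in X$,
$$
\sqrt{\rho(x,w)\rho(z,y)}\le\sqrt{\rho(x,y)\rho(z,w)}+\sqrt{\rho(x,z)\rho(y,w)}.
$$
\end{lem}

\begin{proof}
Put $a:=\rho(x,y)$, $a':=\rho(z,w)$, $b:=\rho(x,z)$ and $b':=\rho(y,w)$. Then $\rho(x,w)\le\min\{a'+b,a+b'\}$. From $\rho(z,y)\le a+b$ we get
$$
\rho(x,w)\rho(z,y)\le a(a'+b)+b(a+b')=aa'+bb'+2ab.
$$
From $\rho(z,y)\le a'+b'$ we get the bound $aa'+bb'+2a'b'$ in the same way. Finally, $\min\{ab,a'b'\}\le\sqrt{aa'bb'}$.
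\end{proof}

\begin{lem}\label{concave}
If $0<\gamma\le1/3$, then $f(u):=(1+e^u)^\gamma-1$ and $g:=f(1+f)$ are log-concave on $\R$.
\end{lem}

\begin{proof}
With $E:=(1+e^u)^\gamma>1$, differentiation gives
$$
(\log g)''=\frac{\gamma e^u}{(1+e^u)^2}\cdot\frac{(2E-1)(E-1)-\gamma e^uE}{(E-1)^2}.
$$
Since $(E^a-1)/a$ increases with $a>0$, we have $\gamma e^u=\gamma(E^{1/\gamma}-1)\ge(E^3-1)/3$. Moreover,
$$
E(E^3-1)-3(2E-1)(E-1)=(E-1)^3(E+3)\ge0.
$$
Thus $\log g$ is concave. So is $\log f=\log g-\log E$, because $\log E$ is convex in $u$.
\end{proof}

The bound in Theorem \ref{main}(1) is the largest integer $n$ with
\begin{equation}\label{threshold}
(2n-3)(2^\gamma-1)\le1.
\end{equation}

\begin{thm}\label{universal}
Let $0<\gamma\le1/3$ and $n\ge2$. If \eqref{threshold} holds, then every metric space satisfies $(C_n)$.
\end{thm}

\begin{proof}
Put $t:=2^\gamma$. Since $[y,y]=0$, it suffices to find a nonzero vector $\pi\ge0$ such that
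\begin{equation}\label{goal}
\sum_{z\in V\setminus\{y\}}\pi_z\bigl([z,y]^\gamma-1\bigr)\le\pi_y\quad\text{for all }y\in V.
\end{equation}

First let $w=\infty$, and set $u_z:=\log\rho(x,z)$. The triangle inequality gives $[z,y]^\gamma-1\le f(u_z-u_y)$. By Lemma \ref{concave}, there is $\theta$ with $f(u)\le f(0)e^{\theta u}$ for all $u$. For $\pi_z:=e^{-\theta u_z}$, the left side of \eqref{goal} is at most $(n-1)(t-1)\pi_y\le\pi_y$.

Next let $w\in X$ and $V=W\cup\{\infty\}$ with $W\subseteq X$. The case $W=\emptyset$ is trivial, so let $1\le m:=|W|\le n-1$. Set $u_z:=\log(\rho(x,z)/\rho(w,z))$ for $z\in W$ and $v_{zy}:=(u_z-u_y)/2$. By the triangle inequality and Lemma \ref{ptolemy}, we have for $z,y\in W$
$$
[z,\infty]^\gamma-1\le f(u_z),\qquad[\infty,y]^\gamma-1\le f(-u_y),\qquad[z,y]^\gamma-1\le2f(v_{zy})+f(v_{zy})^2.
$$
This time choose $\theta$ with $g(v)\le g(0)e^{2\theta v}$ for all $v$, and define
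$$
\pi_z:=e^{-\theta u_z}\quad(z\in W),\qquad\pi_\infty:=\sum_{z\in W}\pi_zf(u_z).
$$
Then \eqref{goal} holds for $y=\infty$. Let $y\in W$. Log-concavity of $f$ gives $f(u_z)f(-u_y)\le f(v_{zy})^2$. Hence the left side of \eqref{goal} is at most
$$
\pi_yf(0)^2+2\sum_{z\in W\setminus\{y\}}\pi_zg(v_{zy})\le\pi_y\bigl((t-1)^2+2(m-1)t(t-1)\bigr).
$$
The last bracket equals $t(2m-1)(t-1)-(t-1)$, which is at most $1$ by \eqref{threshold}.
\end{proof}

We next show that the threshold is attained.

\begin{prop}\label{sharp}
If $n\ge2$ and $K$ is $n$-admissible on $\ell^\infty(\N)$, then \eqref{threshold} holds.
\end{prop}

\begin{proof}
Put $m:=n-1$ and $t:=2^\gamma$. Consider the path metric of the complete bipartite graph with parts $\{x,w\}$ and $\{z_1,\dots,z_m\}$. Like every finite metric, it embeds isometrically in $\ell^\infty(\N)$. Apply Lemma \ref{necessary} with $V=\{w,z_1,\dots,z_m\}$, and write $a:=q_w$. Equation \eqref{sweep} at $y=w$ gives $\lambda=t-1+a>0$. Its average over $y=z_1,\dots,z_m$ gives $\lambda=(1-a)(1-t(m-1)/m)$. Since $0\le a\le1$, we conclude that
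$$
t-1\le\lambda\le1-t\,\frac{m-1}m.
$$
Therefore $(2m-1)(t-1)\le1$.
\end{proof}

Theorem \ref{main}(1) follows from Proposition \ref{sufficient}, Theorem \ref{universal} and Proposition \ref{sharp}.

These results also have a meaning in metric geometry. Deza and Maehara \cite{DM} estimated how small a power makes every metric on a given number of points Euclidean. We can answer the corresponding question for \emph{resistance metrics}, that is, effective resistances of connected networks with nonnegative conductances on the given points.

\begin{cor}
Let $n\ge4$ and $\gamma>0$. Then $\rho^\gamma$ is a resistance metric for every metric $\rho$ on $n+1$ points if and only if
$$
\gamma\le\log_2\frac{2n-2}{2n-3}.
$$
\end{cor}

\begin{proof}
The inequality is \eqref{threshold}, and it forces $\gamma<1/3$. Assume that it holds, and let $\tau>0$. Apply Theorem \ref{universal}, Proposition \ref{sufficient} and \eqref{block} to the metric $\tau^{1/\gamma}\rho$. They show that the inverse of the matrix $[e^{-\tau D(x,y)}]$ has nonpositive off-diagonal entries and nonnegative row sums. It is thus the Laplacian of a network with one additional grounded vertex. The effective resistance between $x$ and $y$ in this network is $2(1-e^{-\tau D(x,y)})$.

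We remove the additional vertex by the star--mesh transform and rescale. This shows that $R_\tau:=(1-e^{-\tau D})/\tau$ is a resistance metric. The conductance of the edge $xy$ is at most $1/R_\tau(x,y)$, so the conductances converge along a sequence $\tau\to0$. Effective conductances depend continuously on edge conductances, so the limit network has effective resistance $D$.

Conversely, suppose that $D$ is a resistance metric for the bipartite example above. Let $q_z$ be proportional to the conductance of the edge $xz$. For $y,y'\in V$, the function $D(\cdot,y)-D(\cdot,y')$ is harmonic off $\{y,y'\}$, and in particular at $x$. Hence \eqref{sweep} holds with some real $\lambda$. The proof of Proposition \ref{sharp} used nothing more.
\end{proof}

\section{The Euclidean Plane}

In this section $X=\C$ with the usual distance, so that \eqref{F} reads $F(z)=\sum_ya_y(|1-z/y|^\gamma-1)$. We begin with the upper bound, which comes from concentric regular polygons.

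\begin{prop}\label{rings}
We have $N(\C,\gamma)\le(8+o(1))\gamma^{-1}\log(1/\gamma)$ as $\gamma\to0$.
\end{prop}

\begin{proof}
Fix $\sigma>0$, put $b:=e^{4\sigma}$, and fix $A>(b-1)^2/(b\sigma)$. Since $\sum_{i\ge1}ib^{-i}=b/(b-1)^2$, there is $k_0$ with $\sigma\sum_{i=1}^{k_0}ib^{-i}>1/A$. For small $\gamma$, set
$$
m:=\Bigl\lceil\frac A\gamma\Bigr\rceil,\qquad J:=k_0+\Bigl\lceil\frac1{2\sigma}\log\frac{10}{A\gamma}\Bigr\rceil.
$$
Let $V$ consist of the points $e^{j\sigma}\omega$ with $0\le j\le J$ and $\omega^m=1$. Give such a point the weight $a_y:=b^j/m$. At the points of $V$ of modulus $e^{k\sigma}$, the value of $F$ is
$$
F_k=\sum_{j=0}^Jb^j\bigl(P(e^{(k-j)\sigma})-1\bigr),\qquad P(r):=\frac1m\sum_{\omega^m=1}|1-r\omega|^\gamma.
$$

We need three estimates of $P$. First, $\prod_{\omega\ne1}|1-\omega|=m\ge1$, so the inequality of means gives $P(1)\ge1-1/m\ge1-\gamma/A$. Second, write $(1-\zeta)^{\gamma/2}=1-\sum_{i\ge1}\beta_i\zeta^i$, where $\beta_i>0$, $\sum_i\beta_i=1$ and $\beta_1=\gamma/2$. Apply Parseval's identity on the $m$-th roots of unity and keep only the frequencies $0$ and $1$. For small $\gamma$ and all $0<r\le e^{-\sigma}$, this yields
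$$
P(r)\ge(1-r^m)^2+\frac{\gamma^2r^2}4\ge1+\frac{\gamma^2r^2}5.
$$
Third, $P(1/r)=r^{-\gamma}P(r)\ge1+\gamma\log(1/r)$ for the same $r$. Consequently,
$$
\frac{F_k}{\gamma b^k}\ge\sigma\sum_{i=1}^kib^{-i}-\frac1A+\frac\gamma5\sum_{j=k+1}^Je^{2(j-k)\sigma}.
$$
If $k\ge k_0$, the first term exceeds $1/A$. If $k<k_0$, the term with $j=J$ is at least $2/A$. So $F>0$ on $V$, and \eqref{test} gives
$$
N(\C,\gamma)<m(J+1)=\Bigl(\frac A{2\sigma}+o(1)\Bigr)\frac1\gamma\log\frac1\gamma.
$$
It remains to note that $(b-1)^2/(2b\sigma^2)\to8$ as $\sigma\to0$.
\end{proof}

We now prove that no configuration does asymptotically better. The idea is that if $F$ has its minimum at $0$, then $F(z)/|z|^2$ must grow by a factor of nearly $1/\gamma$ between the origin and some point of $V$. Such growth requires $\Delta F/F$ to have a large total mass. After a regularization, each point of $V$ supplies a mass of at most about $2\pi\gamma$.

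Fix $0<\kappa<8$, let $\gamma$ be small, and set
$$
s:=\kappa\log\frac1\gamma,\qquad\delta:=\gamma s^3,\qquad L:=\frac1{\gamma s}.
$$
In the rest of the section, $C$ denotes absolute constants. Suppose that $(W_n)$ fails for some $n\le s/\gamma$. After deleting zero weights and translating a minimum point to $0$, we have $0\notin V$, $|V|\le s/\gamma$, $a_y>0$, and $F\ge0$ on $\C$. Select a point of $V$ that maximizes $a_y/|y|^2$. Multiplying $V$ by a complex number and the weights by a positive one, we arrange that
\begin{equation}\label{normal}
1\in V,\qquad a_1=1,\qquad a_y\le|y|^2\ \text{ for all }y\in V.
\end{equation}
Since $\nabla F(0)=0$, we have $\sum_ya_y/y=0$, and therefore
$$
F(z)=\sum_{y\in V}a_yh(z/y),\qquad h(\zeta):=|1-\zeta|^\gamma-1+\gamma\operatorname{Re}\zeta.
$$

The first lemma bounds $F$ from below near a point of $V$, wherever the other points lie. Here $d\eta$ denotes area measure.

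\begin{lem}\label{local}
For each $y\in V$ there is a continuous function $E_y\ge0$ on $\{|\eta|\le1/2\}$ such that
$$
a_y|\eta|^\gamma\le F(y(1+\eta))+|y|^2E_y(\eta)\qquad\text{and}\qquad\int_{|\eta|\le1/2}E_y(\eta)\frac{d\eta}{|\eta|^2}\le Cs.
$$
\end{lem}

\begin{proof}
For $\zeta\ne0,1$ put $e_\zeta(\eta):=|\zeta|^{-2}\bigl(h(\zeta)-h(\zeta(1+\eta))\bigr)_+$, and define
$$
E_y(\eta):=\gamma|\eta|+\sum_{y'\in V\setminus\{y\}}e_{y/y'}(\eta).
$$
We have $h(1+\eta)-h(1)=|\eta|^\gamma+\gamma\operatorname{Re}\eta$. By \eqref{normal}, it follows that $F(y(1+\eta))-F(y)\ge a_y|\eta|^\gamma-|y|^2E_y(\eta)$. As $F(y)\ge0$, the first inequality is proved.

For the second, it suffices to show that each $e_\zeta$ has integral at most $C\gamma$ against $d\eta/|\eta|^2$. We have $\nabla h(0)=0$, and the second derivatives of $h$ are bounded by $C\gamma$ on the disc of radius $3/4$. So $e_\zeta(\eta)\le C\gamma|\eta|$ when $|\zeta|\le1/2$, which is enough. If $|\zeta|>1/2$, put $\xi:=\zeta/(1-\zeta)$. Then
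$$
h(\zeta)-h(\zeta(1+\eta))=|1-\zeta|^\gamma\bigl(1-|1-\xi\eta|^\gamma\bigr)-\gamma\operatorname{Re}(\zeta\eta),
$$
and hence
$$
e_\zeta(\eta)\le C\gamma\Bigl(\log_+\frac1{|1-\xi\eta|}+|\eta|\Bigr).
$$
The measure $d\eta/|\eta|^2$ is invariant under multiplication by $\xi$. The function $\log_+(1/|1-\eta|)$ is integrable over $\C$ against it, since it is $O(|\eta|)$ at $0$, has a logarithmic singularity at $1$, and has compact support. This completes the proof.
\end{proof}

We use this estimate to round off the cusps of $F$.

\begin{lem}\label{regular}
There is a locally Lipschitz subharmonic function $G$ on $\C$ with the following properties:
\begin{enumerate}
\item[(a)] $G(z)\ge\delta|z|^2$ for all $z$, and $G(1)\ge1/2$;
\item[(b)] the mean of $G$ over $\{|z|=r\}$ is at most $2\delta r^2$ for all small $r$;
\item[(c)] $\Delta G$ is the sum of a function with values in $[0,8\delta]$ and a positive measure $\nu$, compactly supported in $\C\setminus\{0\}$, such that $\int G^{-1}d\nu\le2\pi s+C$.
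\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{local}, we can choose $\varepsilon_y\in[e^{-L}/2,1/2]$ so that the mean of $E_y$ over $\{|\eta|=\varepsilon_y\}$ is at most $Cs/L=C\delta/s$. Define
$$
G(z):=\delta|z|^2+\sum_{y\in V}a_y\bigl(\max\{|1-z/y|,\varepsilon_y\}^\gamma-1\bigr).
$$
This function is locally Lipschitz and subharmonic. We have $G\ge\delta|z|^2+F$, and $G(1)\ge F(1)+\varepsilon_1^\gamma\ge e^{-1/s}2^{-\gamma}$. This proves (a).

Consider the term belonging to $y$ in the variable $\eta=z/y-1$. Its Laplacian consists of the mass $2\pi\gamma a_y\varepsilon_y^\gamma$, spread uniformly on $\{|\eta|=\varepsilon_y\}$, and the measure $\gamma^2a_y|\eta|^{\gamma-2}d\eta$ outside this circle. Let $\nu_y$ be the part carried by $\{|\eta|\le1/2\}$, and put $\nu:=\sum_y\nu_y$. By \eqref{normal}, the remaining part has density at most $4\gamma^2$ in the variable $z$. So $\Delta G-\nu$ has density at most $4\delta+4\gamma s\le8\delta$. In particular, $G-2\delta|z|^2$ is superharmonic near $0$. It vanishes at $0$, and (b) follows.

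For $z=y(1+\eta)$ with $|\eta|\le1/2$, we have $F(z)\le G(z)$ and $|y|^2\le4|z|^2\le4G(z)/\delta$. Lemma \ref{local} then gives $a_y|\eta|^\gamma/G(z)\le1+4E_y(\eta)/\delta$. Therefore
$$
\int\frac{d\nu_y}G\le2\pi\gamma\Bigl(1+\frac Cs\Bigr)+\gamma^2\Bigl(2\pi L+\frac{Cs}\delta\Bigr)\le2\pi\gamma+\frac{C\gamma}s.
$$
Summing over at most $s/\gamma$ points proves (c).
\end{proof}

The last step uses the logarithmic substitution familiar from the study of positive solutions of Schr\"odinger equations.

\begin{thm}\label{plane}
For each $0<\kappa<8$ and all sufficiently small $\gamma$, the Euclidean plane satisfies $(W_n)$ for all $n\le\kappa\gamma^{-1}\log(1/\gamma)$.
\end{thm}

\begin{proof}
Suppose not, and let $G$ be given by Lemma \ref{regular}. Write $z=e^{t+i\theta}$ and
$$
u(t,\theta):=\log\frac{G(z)}{\delta|z|^2}\ge0.
$$
Let $M(t)$ and $\Theta(t)$ be the means over $\theta$ of $u$ and $u_\theta^2$, respectively. The function $M$ is locally Lipschitz. By Lemma \ref{regular}(b) and Jensen's inequality, $M(t)\le\log2$ near $-\infty$. The Cauchy--Schwarz inequality gives
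\begin{equation}\label{osc}
|u(t,\theta)-M(t)|\le\pi\sqrt{\Theta(t)}.
\end{equation}
Put $M_0:=4\pi+\log8$. Then
\begin{equation}\label{absorb}
\frac1{2\pi}\int_0^{2\pi}8e^{-u}d\theta\le\frac\Theta2+e^{M_0-M}.
\end{equation}
Indeed, this follows from $u\ge0$ when $\Theta\ge16$, and from \eqref{osc} otherwise.

Given $t_0<t_1$, let $\chi(t):=(1-\operatorname{dist}(t,[t_0,t_1]))_+$. We integrate the Lipschitz function $\chi^2/G$ against the measure $\Delta G$. Since $\log G=u+2t+\log\delta$, integration by parts gives
$$
\int\frac{\chi^2}G\,d(\Delta G)=\iint\Bigl(\chi^2\bigl((u_t+2)^2+u_\theta^2\bigr)-2\chi\chi'(u_t+2)\Bigr)d\theta\,dt.
$$
By Lemma \ref{regular}(c), the left side is at most $2\pi s+C+\iint8\chi^2e^{-u}d\theta\,dt$. On the two unit intervals where $0<\chi<1$, the integrand on the right is at least $-1$, and $8\chi^2e^{-u}\le8$. Using Jensen's inequality and \eqref{absorb} on $[t_0,t_1]$, we obtain
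\begin{equation}\label{riccati}
\int_{t_0}^{t_1}\Bigl((M'+2)^2+\frac\Theta2-e^{M_0-M}\Bigr)dt\le s+C\qquad\text{for all }t_0<t_1.
\end{equation}

We apply this inequality twice. On the interval $[0,1]$ it shows that $\Theta(T)\le Cs$ for some $T\in[0,1]$. As $G$ is subharmonic and $G(1)\ge1/2$, its maximum over $\{|z|=e^T\}$ is at least $1/2$. By \eqref{osc},
\begin{equation}\label{large}
M(T)\ge\log\frac1\delta-C\sqrt s.
\end{equation}
For small $\gamma$ this exceeds $M_0$. Hence there is a largest $t_0<T$ with $M(t_0)=M_0$.

On $[t_0,T]$ we have $0<\beta:=e^{M_0-M}\le1$, and
$$
(M'+2)^2-\beta-(8-\beta)M'=\Bigl(M'-\frac{4-\beta}2\Bigr)^2+\frac{\beta(4-\beta)}4\ge0.
$$
So \eqref{riccati} on this interval yields
$$
s+C\ge\int_{t_0}^T(8-\beta)M'\,dt\ge8(M(T)-M_0)-1.
$$
Combining this with \eqref{large} and $\delta=\gamma s^3$, we get
$$
8\log\frac1\gamma\le s+24\log s+C\sqrt s.
$$
This is false for small $\gamma$, because $s=\kappa\log(1/\gamma)$ with $\kappa<8$.
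\end{proof}

Theorem \ref{main}(2) follows from Proposition \ref{rings} and Theorems \ref{plane} and \ref{weber}.

\section{Other Normed Spaces}

In the remaining spaces, $(W_n)$ already fails to first order in $\gamma$. Let $\|\cdot\|$ be a norm on $\R^d$ with closed unit ball $B$, and put $k(x):=\log\|x\|$. With a bounded, compactly supported, measurable $\varphi\ge0$ we associate the continuous function
$$
P_\varphi(z):=\int_{\R^d}\bigl(k(y-z)-k(y)\bigr)\varphi(y)\,dy.
$$
In this section, positive constants $c$ and $C$ may depend on the norm and on the functions already chosen.

\begin{lem}\label{discretize}
Suppose that some continuous, compactly supported $\varphi\ge0$, not identically zero, satisfies $0\notin\supp\varphi$ and $P_\varphi>0$ on $\supp\varphi$. Then $N((\R^d,\|\cdot\|),\gamma)\le C/\gamma$ for all small $\gamma$.
\end{lem}

\begin{proof}
Take $V:=\sigma\mathbb Z^d\cap\supp\varphi$ and $a_y:=\sigma^d\varphi(y)$ in \eqref{F}. Since $r^\gamma-1\ge\gamma\log r$, we have
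$$
F(z)\ge\gamma\sum_{y\in V\setminus\{z\}}a_y\bigl(k(y-z)-k(y)\bigr)-a_z,\qquad z\in V.
$$
As $\sigma\to0$, the sum differs from $P_\varphi(z)$ by $o(1)$, uniformly in $z\in V$. Indeed, for $\sigma<r<1/2$, the region $\|y-z\|\le r$ contributes $O(r^d\log(1/r))$ to both the sum and the integral. Outside this region the integrands are equicontinuous.

Thus $F\ge c\gamma-\sigma^d\max\varphi$ on $V$ for all small $\sigma$. We choose $\sigma^d:=c\gamma/(2\max\varphi)$. Then $F>0$ on $V$ and $|V|\le C/\gamma$, so \eqref{test} applies.
\end{proof}

The next lemma is the place where the Euclidean plane has to be excluded.

\begin{lem}\label{hessian}
If $d=2$ and the norm is not induced by an inner product, then there is an even, nonnegative $\psi\in C_c^\infty(\R^2\setminus\{0\})$, supported in $B$, such that the Hessian of $P_\psi$ at $0$ is positive definite.
\end{lem}

\begin{proof}
This Hessian is $H(\psi):=\int k\,\nabla^2\psi$. As $\psi$ ranges over the nonnegative functions in $C_c^\infty(\R^2\setminus\{0\})$, these matrices form a convex cone. Suppose that it misses the open cone of positive definite matrices. By the separation theorem, there is a nonzero positive semidefinite matrix $Q$ with $\operatorname{tr}(QH(\psi))\le0$ for all such $\psi$. In other words, $\sum_{i,j}Q_{ij}\partial_i\partial_jk\le0$ on $\R^2\setminus\{0\}$ in the sense of distributions. After a linear change of variables, either $\partial_1^2k\le0$ or $\Delta k\le0$ there.

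In the first case $k(\cdot,1)$ is concave. This is impossible, as it tends to $+\infty$ in both directions. In the second case, write $k=\log r+f(\theta)$ in polar coordinates. Then $f''\le0$ and $f$ is periodic, so $f$ is constant. The norm is then Euclidean, contrary to the assumption.

Hence some $H(\psi)$ is positive definite. Replacing $\psi(y)$ by $\psi(ay)+\psi(-ay)$ multiplies $H(\psi)$ by $2$. For large $a$, the new function has all the required properties.
\end{proof}

\begin{prop}\label{density}
The hypothesis of Lemma \ref{discretize} holds for the Euclidean space $\R^3$ and for every normed plane that is not Euclidean.
\end{prop}

\begin{proof}
In the Euclidean space $\R^3$, take any continuous radial $\varphi\ge0$, not identically zero, with compact support away from $0$. Since $\Delta k=\|x\|^{-2}>0$, the mean of $k$ over any sphere exceeds its value at the center. As $P_\varphi$ is radial, it follows that $P_\varphi>0$ off the origin.

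In a plane that is not Euclidean, take $\psi$ from Lemma \ref{hessian}. The function $P_\psi$ is smooth and even, vanishes at $0$, and tends to $+\infty$ at infinity. So it is at least $c\|z\|^2$ near $0$, at least $-C\|z\|^2$ everywhere, and nonnegative outside a bounded set. The function $\Psi(y):=\sum_{j\ge0}\psi(2^jy)$ is bounded, supported in $B$, and continuous off $0$. It satisfies
$$
P_\Psi(z)=\sum_{j\ge0}4^{-j}P_\psi(2^jz)\ge\Bigl(c\log\frac1{\|z\|}-C\Bigr)\|z\|^2,\qquad0<\|z\|\le1,
$$
because the number of negative terms is bounded independently of $z$.

We next correct the sign away from the origin. Let $\varphi_0(y):=(1-\|y\|)_+$, which is an average of the indicator functions of the balls $tB$. These balls are the sublevel sets of $k$, so $\int_{tB-z}k>\int_{tB}k$ for $z\ne0$. Thus $P_{\varphi_0}>0$ off the origin. For a large constant $A$, the function $\varphi_1:=\Psi+A\varphi_0$ therefore satisfies
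$$
P_{\varphi_1}(z)\ge c\|z\|^2\log\frac2{\|z\|},\qquad0<\|z\|\le1.
$$

Finally, let $\varphi:=\chi\varphi_1$, where $\chi$ is continuous with values in $[0,1]$, vanishes on $rB$, and equals $1$ off $2rB$. Since $k(y-z)-k(y)\le\|z\|/\|y\|$, we have
$$
P_{\varphi_1}(z)-P_\varphi(z)\le C\int_{2rB}\frac{\|z\|}{\|y\|}\,dy\le Cr\|z\|,
$$
with $C$ independent of $r$. For small $r$, the minimum of $t\log(2/t)$ on $[r,1]$ is $r\log(2/r)$. Hence $P_\varphi(z)\ge r\|z\|\bigl(c\log(2/r)-C\bigr)>0$ for $r\le\|z\|\le1$ once $r$ is small enough. This annulus contains $\supp\varphi$.
\end{proof}

We can now finish the proof of Theorem \ref{main}. Let $X$ be as in part (3). If all planes in $X$ are Euclidean, then $X$ satisfies the parallelogram law. It is then an inner product space, and its dimension is at least three. In either case, $X$ contains one of the spaces of Proposition \ref{density}. Since $n$-admissibility passes to subspaces, Lemma \ref{discretize} gives $N(X,\gamma)\le C_X/\gamma$ for small $\gamma$.

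We end with two remarks. By the monotonicity of power means, the inequality $F>0$ on $V$ persists when $\gamma$ is increased and the weights $a_y$ are kept. Thus $N(X,\gamma)$ is finite for every $0<\gamma\le1$ in every normed space of dimension at least two. In particular, none of the multivariate kernels proposed at the end of \cite[Section 6]{SZH} satisfies (A4) for all sample sizes. Also, for a given space in part (3), such as the Euclidean space $\R^3$, we have determined the order of $N(X,\gamma)$ but not in general its leading constant.

\end{document}
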